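\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{itemsep=0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
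\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\title{Undecidability of the Slater Condition and Growth of Lagrange Multipliers for a Constrained Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} The constrained support vector machine (SVM) of Nam, Sandine, and Tran-Dinh has Lagrange multipliers under a Slater-type separability assumption, stated through the quasi-relative interior. We show that this theorem has no effective version. Our constraint is one explicit cone: the band-limited functions whose signs alternate on the integer lattice. For the sinc kernel it is the nonnegative cone of $\ell^2$, and the results hold with the same cone for the Gaussian, Laplacian, and Mat\'ern kernels. For rational training sets of a certain fixed size in $\R^{10}$, the separability assumption is undecidable, and no algorithm approximates the least average hinge loss within a fixed error $\delta<1/2$. The multipliers of separable sets have no computable bound, even along a sequence of training sets on which the multipliers of the classical SVM stay bounded.

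\section{Introduction}

A constraint qualification serves two purposes in convex optimization. It guarantees that Lagrange multipliers exist, and it often leads to a bound on their size, which in turn controls exact penalty parameters and the running time of dual methods. In infinite dimensions, many natural constraint sets have empty interior. Borwein and Lewis \cite{BL} introduced the quasi-relative interior to obtain multipliers for such sets, a basic example being the nonnegative cone of $\ell^2$.

Nam, Sandine, and Tran-Dinh \cite{NST} applied this notion to an SVM whose weight vector must lie in a closed convex subset $\Theta$ of a Hilbert space. Their setting includes kernel machines, where constraints express prior knowledge about the classifier; see also \cite{AS,FMS}. They proved that the dual problem has a solution whenever a point of $\qri(\Theta)$ separates the data, and they proposed gradient methods for finding it. For the classical SVM with a strictly positive definite kernel, much more is true. Distinct points can always be separated, and the multipliers are bounded in terms of the least eigenvalue of the Gram matrix. It is therefore natural to ask whether, for a simple set $\Theta$, the assumption of \cite{NST} can be tested and the multipliers can be estimated from the data.

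We answer both questions in the negative. Throughout, $\Theta$ is the cone of functions $f\in L^2(\R^d)$ with spectrum in $[-\pi,\pi]^d$ such that $(-1)^{n_1+\cdots+n_d}f(n)\ge0$ for all $n\in\Z^d$. Our first step is an encoding theorem. It associates with a nonzero integer polynomial in $\nu$ variables a set of labeled rational points in $\R^{\nu+1}$, which can be separated by an element of $\Theta$ exactly when the polynomial is negative at some integer point. Up to a constant factor, the sum of the multipliers is at least the size of the smallest such point.

Our second step combines this encoding with the negative solution of Hilbert's tenth problem \cite{Mat}, in the sharp form due to Sun \cite{Sun}. For a certain fixed number of points in $\R^{10}$, separability turns out to be equivalent to the halting problem. The infimum over $\Theta$ of the average hinge loss, which always lies in $[0,1]$, cannot be computed with a better worst-case error than that of the constant guess $1/2$. No computable function of the data bounds the multipliers, the penalty parameter that the soft-margin model needs to fit separable data, or the number of dual gradient steps. These statements hold for every translation-invariant kernel whose spectral density is bounded, and is bounded away from zero on $[-\pi,\pi]^d$. The cone is chosen for the purpose, and the training sets are not in general position; Example~\ref{taylor} and Remark~\ref{scope} show that both restrictions matter.

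The earlier lower bounds for kernel methods that we know of concern running time. Examples are the conditional quadratic bounds for kernel SVMs in \cite{BIS} and the hardness of simulating Winnow over Boolean features in \cite{KRS}. Iteration bounds for kernel separation, such as those of \cite{RP}, are expressed through the margin. The noncomputability results for convex problems in \cite{BHV,LBK} concern inputs given by approximations, whereas our inputs are exact. With exact inputs, undecidability is known for nonconvex problems such as quadratically constrained integer programming \cite{Jer} and the training of networks with sine activations \cite{HHKV}. It is also known for linear inequalities between graph densities \cite{HN}. The passage from a Diophantine equation to an inequality on a lattice is standard. The difficulty here is that a training set prescribes only the signs of the coefficients of such an inequality, and not their values. We force the values by means of vanishing line sums, an idea suggested by the universality theorem of De Loera and Onn for three-way tables \cite{DO}. We are not aware of an earlier undecidability theorem for SVM training with exact data, a fixed kernel, and a fixed convex constraint.

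Section~\ref{tools} collects the facts that we need about duality, sampling, and Diophantine sets. Section~\ref{encoding} proves the encoding theorem. Section~\ref{svm} applies it to the hard-margin model, the soft-margin model, and the dual gradient method, and ends with an example in $\R^3$.

We write $\N=\{0,1,2,\ldots\}$ and $\sinc(t)=\sin(\pi t)/(\pi t)$. The metric projection onto a closed convex set $\Omega$ is $\cP(\cdot;\Omega)$. The set $\qri(\Omega)$ consists of the points $u\in\Omega$ for which $\overline{\cone(\Omega-u)}$ is a linear subspace. An algorithm is a Turing machine, and computable functions are total.

\section{Tools from Duality, Sampling, and Computability}\label{tools}

This section fixes the kernels and the constraint, and states the results that we quote.

\subsection{Kernels and the constraint cone}

\begin{Definition}
A kernel $K$ on $\R^d$ is \emph{admissible} if
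\[
K(x,x')=(2\pi)^{-d}\int_{\R^d}\rho(\omega)e^{\mathrm i\la\omega,x-x'\ra}\,d\omega,
\]
where $\rho$ is even and integrable, $0\le\rho\le\rho_+<\infty$ on $\R^d$, and $\rho\ge\rho_->0$ on $[-\pi,\pi]^d$.
\end{Definition}

The Gaussian, Laplacian, and Mat\'ern kernels of any width are admissible. So is the sinc kernel $\prod_j\sinc(x_j-x_j')$, for which $\rho$ is the characteristic function of $[-\pi,\pi]^d$. The reproducing kernel Hilbert space $\cH$ of an admissible kernel consists of the real continuous functions $f\in L^2(\R^d)$ for which
\[
\|f\|^2=(2\pi)^{-d}\int_{\R^d}\frac{|\hat f(\omega)|^2}{\rho(\omega)}\,d\omega<\infty,
\]
with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

For $k\in\Z$ and $n\in\Z^d$, put
\[
\phi_k(t)=(-1)^k\sinc(t-k)=\frac{\sin\pi t}{\pi(t-k)},\qquad \Phi_n(x)=\prod_{j=1}^d\phi_{n_j}(x_j).
\]
Let $PW$ be the space of real functions in $L^2(\R^d)$ with spectrum in $[-\pi,\pi]^d$. By the sampling theorem (see, e.g., \cite{Hig}), the functions $\Phi_n$ form an $L^2$-orthonormal basis of $PW$, and $\sum_k\phi_k(t)^2=1$ for all $t$. The coefficients of $f_w=\sum_nw_n\Phi_n$ are $w_n=(-1)^{n_1+\cdots+n_d}f_w(n)$. Plancherel's theorem gives
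\begin{equation}\label{equiv}
\rho_-\|f_w\|^2\le\|w\|_{\ell^2}^2\le\rho_+\|f_w\|^2 .
\end{equation}
Hence $PW$ is a closed subspace of $\cH$, and
\begin{equation}\label{cone}
\Theta=\big\{f_w\;\big|\;w\in\ell^2(\Z^d),\ w_n\ge0\text{ for all }n\big\}
\end{equation}
is a closed convex cone in $\cH$. As a set of functions, $\Theta$ does not depend on the kernel. If every $w_n$ is positive, then $\cone(\Theta-f_w)$ contains all finite linear combinations of the $\Phi_n$. Its closure is then $PW$, so $f_w\in\qri(\Theta)$.

For the sinc kernel, $\cH=PW$ is isometric to $\ell^2(\Z^d)$. In that case the constraint says only that the weights are nonnegative, and $\cP(\cdot;\Theta)$ replaces the negative weights by zero.

We will need the tail estimate
\begin{equation}\label{tail}
\sum_{|k|\ge N}\phi_k(t)^2\le\frac4N\qquad\text{for }0<t<1\text{ and integers }N\ge1.
\end{equation}
It follows from $|\phi_k(t)|\le1/|k|$. This inequality is clear for $k\le-1$. For $k\ge1$, use $\sin\pi t\le\pi(1-t)$ and $k-t\ge k(1-t)$.

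\subsection{The constrained SVM and its dual}

Unless stated otherwise, a \emph{training set} $S=\{(x_i,y_i)\}_{i=1}^m$ consists of distinct points $x_i\in(0,1)^d$ and labels $y_i\in\{-1,1\}$. It is \emph{rational} if all $x_i\in\Q^d$. With the feature vectors $K(x_i,\cdot)$, the hard-margin model of \cite{NST} reads
\begin{equation}\label{primal}
\left\{\begin{array}{ll}
\displaystyle\min_{f\in\cH}&\frac12\|f\|^2,\\[1ex]
\mathrm{s.t.}&y_if(x_i)\ge1\ \text{ for }i=1,\ldots,m,\qquad f\in\Theta.
\end{array}\right.
\end{equation}
Writing $\cA\lambda=\sum_i\lambda_iy_iK(x_i,\cdot)$, its Lagrange dual problem is
\begin{equation}\label{dual}
\min_{\lambda\in\R^m_+}\ \varphi(\lambda)=\frac12\|\cA\lambda\|^2-\frac12\operatorname{dist}(\cA\lambda;\Theta)^2-\sum_{i=1}^m\lambda_i .
\end{equation}
We call $S$ \emph{separable} if it satisfies the Slater-type assumption of \cite{NST}:
\begin{equation}\label{slater}
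\text{there is }u\in\qri(\Theta)\text{ with }y_iu(x_i)\ge1\text{ for }i=1,\ldots,m.
\end{equation}
The following result holds for every nonempty closed convex set in place of $\Theta$.

\begin{Theorem}[{\cite[Theorems 4.5 and 4.6]{NST}}]\label{source}
Under \eqref{slater}, problem \eqref{primal} has a unique solution $f^*$ and problem \eqref{dual} has a solution. Every dual solution $\lambda$ satisfies $f^*=\cP(\cA\lambda;\Theta)$, and $y_if^*(x_i)=1$ whenever $\lambda_i>0$.
\end{Theorem}

Since $\Theta$ is a cone, $g-\cP(g;\Theta)$ is orthogonal to $\cP(g;\Theta)$ for every $g\in\cH$. Thus $\varphi(\lambda)=\frac12\|\cP(\cA\lambda;\Theta)\|^2-\sum_i\lambda_i$, and under \eqref{slater} every dual solution satisfies
\begin{equation}\label{sum}
\sum_{i=1}^m\lambda_i=\la\cA\lambda,f^*\ra=\|f^*\|^2 .
\end{equation}
The same identity holds for the \emph{classical SVM}, in which $\Theta$ is replaced by $\cH$.

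The average hinge loss of $f$ on $S$ is
\[
\cR_S(f)=\frac1m\sum_{i=1}^m\max\{0,1-y_if(x_i)\}.
\]
For $C>0$, the soft-margin model of \cite{NST} minimizes $\frac12\|f\|^2+C\cR_S(f)$ over $\Theta$. We denote its unique solution by $f^C$.

\subsection{Diophantine sets}

Recall that a set $A\subset\N$ is \emph{recursively enumerable} if some algorithm halts exactly on the inputs in $A$. Such a set need not be decidable, the halting set being an example. We use the following refinement of the Davis--Putnam--Robinson--Matiyasevich theorem.

\begin{Theorem}[{\cite[Theorem 1.1]{Sun}}]\label{sun}
For every recursively enumerable set $A\subset\N$, there is $F\in\Z[s,z_1,\ldots,z_9]$ such that a number $s\in\N$ belongs to $A$ if and only if $F(s,z)=0$ for some $z\in\Z^9$ with $z_9\ge0$.
\end{Theorem}

\section{Polynomial Inequalities via Labeled Points}\label{encoding}

\subsection{Certificates and motivation}

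A \emph{certificate} for a training set $S$ is a vector $\lambda\in\R^m_+\setminus\{0\}$ such that
\[
\sum_{i=1}^m\lambda_iy_i\Phi_n(x_i)\le0\quad\text{for all }n\in\Z^d.
\]
The first lemma shows that certificates are the only obstruction to \eqref{slater}. It also shows that, for our cone, \eqref{slater} is necessary for the existence of multipliers.

\begin{Lemma}\label{alt}
For an admissible kernel and a training set $S$, the following are equivalent:
\begin{enumerate}
\item $S$ is separable.
\item The dual problem \eqref{dual} has a solution.
\item $S$ has no certificate.
\item Some $f\in\Theta$ satisfies $y_if(x_i)>0$ for all $i$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Theorem~\ref{source} gives (a)$\Rightarrow$(b).

If $\lambda$ is a certificate, then $\la\cA\lambda,f\ra\le0$ for all $f\in\Theta$. Hence $\cP(t\cA\lambda;\Theta)=0$ for $t>0$, and $\varphi(t\lambda)=-t\sum_i\lambda_i\to-\infty$. This proves (b)$\Rightarrow$(c).

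If (d) fails, then the convex cone $\{(y_if(x_i))_{i=1}^m\mid f\in\Theta\}$ misses the open positive orthant. Separating these two sets in $\R^m$ gives $\lambda\in\R^m_+\setminus\{0\}$ with $\sum_i\lambda_iy_if(x_i)\le0$ for all $f\in\Theta$. Taking $f=\Phi_n$ shows that $\lambda$ is a certificate. Thus (c)$\Rightarrow$(d).

Finally, let $f$ be as in (d). Add to $f$ a small multiple of some $f_w$ with all $w_n>0$, and multiply the sum by a large constant. The result satisfies \eqref{slater}.
\end{proof}

A certificate is a solution of infinitely many inequalities indexed by a lattice. This alone does not make the problem hard, because the weights $\lambda_i$ are free. The next example shows how completely that freedom can remove the arithmetic.

\begin{Example}\label{taylor}
For the Gaussian kernel $e^{-\|x-x'\|^2/2}$, consider instead of \eqref{cone} the closed convex cone generated by the Taylor features $e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$, $\alpha\in\N^d$. Distinct labeled points of $\R^d$ can be separated by an element of this cone if and only if no point of $\R^d_+$ has the label $-1$.

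Necessity is clear. Conversely, suppose that separation is impossible. As in Lemma~\ref{alt}, there is a nonzero function $\mu$ on the data with $y_i\mu(x_i)\le0$ and $\sum_x\mu(x)x^\alpha\ge0$ for all $\alpha$. For $j=1,\ldots,d$ in turn, let $r_j$ be the largest value of $|x_j|$ on the support of $\mu$. If $r_j>0$, replace $\mu$ by $\lim_{k\to\infty}(x_j/r_j)^{2k}\mu$. The stated properties persist, and $\mu$ is now supported on points obtained from $r=(r_1,\ldots,r_d)$ by changes of sign. Its Fourier coefficients on this group of sign changes are nonnegative and not all zero. Fourier inversion gives $\mu(r)>0$, so $r\in\R^d_+$ is a data point with label $-1$.
\end{Example}

Our aim is thus to place the points so that only one ray of weights can possibly give a certificate.

\subsection{Line sums and boxes}

For $x\in(0,1)^d$, we factor
\[
\Phi_n(x)=\sigma(x)\psi_x(n),\qquad \sigma(x)=\prod_{j=1}^d\frac{\sin\pi x_j}{\pi}>0,\qquad \psi_x(n)=\prod_{j=1}^d\frac1{x_j-n_j}.
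\]
We use the notation $\psi_x$ in every dimension. The factor $1/(x_j-n_j)$ has opposite signs at the two ends of $\Z$, and this turns inequalities into equations.

\begin{Lemma}\label{lines}
Let $\mu\colon(0,1)^d\to\R$ have finite support, and let $G=\sum_x\mu(x)\psi_x$.
\begin{enumerate}
\item If $G=0$ on $\Z^d$, then $\mu=0$.
\item If $d\ge2$ and $G\le0$ on $\Z^d$, then $\mu$ sums to zero along every line parallel to a coordinate axis.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) For $d=1$, a rational function that vanishes on $\Z$ vanishes identically, and so do its residues. The general case follows because tensor products of linearly independent families are linearly independent.

(b) Fix $j$, and let a prime denote deletion of the $j$th coordinate. For fixed $n'$, we have
\[
\lim_{n_j\to+\infty}n_jG(n)=\lim_{n_j\to-\infty}n_jG(n)=-\sum_x\mu(x)\psi_{x'}(n').
\]
The first limit is nonpositive and the second is nonnegative, so the last sum vanishes for all $n'\in\Z^{d-1}$. The coefficients of the distinct functions $\psi_{x'}$ in this sum are the line sums of $\mu$ in direction $j$. They vanish by (a).
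\end{proof}

For a box $B=\prod_{j=1}^\nu[\alpha_j,\beta_j]\subset(0,1)^\nu$ with $\alpha_j<\beta_j$, define
\[
\chi_B(v)=\prod_{j=1}^\nu\big(\mathbf 1_{\{\alpha_j\}}(v_j)-\mathbf 1_{\{\beta_j\}}(v_j)\big).
\]
This function takes the values $\pm1$ alternately on the vertices of $B$ and vanishes elsewhere. For $n\in\Z^\nu$, put
\begin{equation}\label{V}
V_B(n)=\sum_v\chi_B(v)\psi_v(n)=\prod_{j=1}^\nu\frac{\beta_j-\alpha_j}{(\alpha_j-n_j)(\beta_j-n_j)}>0 .
\end{equation}

Fix an open interval $J\subset(0,1)$ and an odd positive integer $D$. A \emph{grid} is an array $\xi$ of numbers $\xi_{j,0}<\cdots<\xi_{j,D}$ in $J$, for $j=1,\ldots,\nu$. The grids form an open set $\Xi\subset\R^{\nu(D+1)}$. With $I=\{1,\ldots,D\}^\nu$, a grid determines the boxes
\[
B_0=\prod_{j=1}^\nu[\xi_{j,0},\xi_{j,D}],\qquad B_a=\prod_{j=1}^\nu[\xi_{j,a_j-1},\xi_{j,a_j}]\quad(a\in I).
\]
We abbreviate $\chi_a=\chi_{B_a}$ and $V_a=V_{B_a}$. The functions $\chi_a$, $a\in I$, are linearly independent, being tensor products of consecutive differences. By telescoping,
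\begin{equation}\label{tele}
\chi_0=\sum_{a\in I}\chi_a,\qquad V_0=\sum_{a\in I}V_a.
\end{equation}
Finally, let $Q(z)=\prod_{j=1}^\nu\prod_{l=0}^D(\xi_{j,l}-z_j)$. Since $D+1$ is even, $Q$ is positive on $\Z^\nu$.

The next lemma expands a polynomial in the positive functions $V_a$.

\begin{Lemma}\label{expand}
Let $p\ne0$ be a real polynomial of degree less than $D$ in each of $\nu$ variables.
\begin{enumerate}
\item For every grid there are unique numbers $c_a=c_a(p,\xi)$ such that
\[
\frac{p(n)}{Q(n)}=\sum_{a\in I}c_aV_a(n)\quad\text{for all }n\in\Z^\nu.
\]
Each $c_a$ is a linear form in the coefficients of $p$. The coefficients of this form are rational functions of $\xi$ over $\Q$, without poles in $\Xi$.
\item The grids for which the numbers $c_a$ are nonzero and pairwise distinct form an open dense subset of $\Xi$. We call these grids \emph{good} for $p$.
\end{enumerate}
\end{Lemma}

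\begin{proof}
(a) By \eqref{V}, each $QV_a$ is a polynomial of degree $D-1$ in every variable, with coefficients in $\Z[\xi]$. These $D^\nu$ polynomials are linearly independent, by Lemma~\ref{lines}(a) and the independence of the $\chi_a$. Hence they form a basis of the space of polynomials of degree less than $D$ in each variable. Cramer's rule gives the last assertion.

(b) By (a), it suffices to show that none of the rational functions $c_a$ and $c_a-c_b$, $b\ne a$, vanishes identically on $\Xi$. The expansion in (a) is an identity of rational functions of $n$. Taking residues at a grid point $v$ gives
\begin{equation}\label{res}
\sum_{b\in I}c_b\chi_b(v)=p(v)\prod_{j=1}^\nu\ \prod_{l:\,\xi_{j,l}\ne v_j}\frac1{\xi_{j,l}-v_j}.
\end{equation}
Label the grid points by their multi-indices, so that the functions $\chi_b$ do not depend on $\xi$.

Fix $a\in I$, and choose a grid for which $p$ does not vanish at the lowest vertex of $B_a$. Replace $\xi_{j,a_j}$ by $\xi_{j,a_j-1}+h$ for every $j$, and let $h\downarrow0$. If $v$ is not a vertex of $B_a$, the right-hand side of \eqref{res} is $O(h^{1-\nu})$. If $v$ is a vertex of $B_a$, exactly $\nu$ of the denominators equal $\pm h$, and their product is $\chi_a(v)h^\nu$. The product of the remaining factors tends to a number $\kappa\ne0$, which is the same for all these vertices. Therefore $h^\nu\sum_bc_b\chi_b\to\kappa\chi_a$. By linear independence, $h^\nu c_a\to\kappa$ and $h^\nu c_b\to0$ for $b\ne a$. For small $h$, we get $c_a\ne0$ and $c_a\ne c_b$.
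\end{proof}

\subsection{The encoding theorem}

We now lift each box to its own height in one additional coordinate. The line sums force all the boxes to carry the same weight, and the heights supply the coefficients.

Fix a grid and pairwise distinct nonzero numbers $\gamma_a<1/4$, $a\in I$. The heights
\begin{equation}\label{heights}
t_0=\frac12,\qquad t_a=\frac1{2-4\gamma_a}\quad(a\in I)
\end{equation}
are distinct points of $(0,1)$. Define $\bar\mu\colon(0,1)^{\nu+1}\to\{-1,0,1\}$ by
\[
\bar\mu(v,t_a)=\chi_a(v)\quad(a\in I),\qquad \bar\mu(v,t_0)=-\chi_0(v),
\]
and by $\bar\mu=0$ at all other heights. Let $S(\xi,\gamma)$ be the training set formed by the points $x$ in the support of $\bar\mu$, with labels $\bar\mu(x)$. It has $2^\nu(D^\nu+1)$ points.

\begin{Proposition}\label{gadget}
Put $W=\sum_{a\in I}\gamma_aV_a$ and $\bar G=\sum_x\bar\mu(x)\psi_x$. Then the following hold:
\begin{enumerate}
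\item Every certificate for $S(\xi,\gamma)$ is a positive multiple of the vector $\bar\lambda$ with entries $\bar\lambda_i=1/\sigma(x_i)$.
\item For all $(n,k)\in\Z^\nu\times\Z$, we have
\[
\sum_i\bar\lambda_iy_i\Phi_{(n,k)}(x_i)=\bar G(n,k)\le-\frac{W(n)}{(k-\frac12)^2},
\]
with equality when $k=0$.
\item $S(\xi,\gamma)$ is separable if and only if $W(n)<0$ for some $n\in\Z^\nu$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(a) Let $\lambda$ be a certificate. Put $\mu(x_i)=\lambda_iy_i\sigma(x_i)$, and $\mu=0$ elsewhere. By Lemma~\ref{lines}(b), all line sums of $\mu$ vanish.

Since the heights are distinct, a line through a data point in one of the first $\nu$ directions contains exactly two data points, the ends of an edge of one box. Thus $\mu$ takes opposite values at the ends of every such edge. The edge graph of a box is connected, so there are numbers $\theta_a$ and $\theta_0$ with
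\[
\mu(\cdot,t_a)=\theta_a\chi_a\quad(a\in I),\qquad \mu(\cdot,t_0)=-\theta_0\chi_0 .
\]
The line sums in the last direction, together with \eqref{tele}, give
\[
0=\sum_{a\in I}\theta_a\chi_a-\theta_0\chi_0=\sum_{a\in I}(\theta_a-\theta_0)\chi_a .
\]
Hence $\theta_a=\theta_0$ for all $a$. This means that $\mu=\theta_0\bar\mu$ and $\lambda=\theta_0\bar\lambda$, and necessarily $\theta_0>0$.

(b) The identity is immediate from the definitions. Put $u=1/(\frac12-k)\in[-2,2]$ and $h_a=t_a-\frac12\in(-\frac12,\frac12)$. By \eqref{V} and \eqref{tele},
\[
\bar G(n,k)=\sum_{a\in I}V_a(n)\Big(\frac1{t_a-k}-\frac1{t_0-k}\Big)=-u^2\sum_{a\in I}V_a(n)\frac{h_a}{1+h_au}.
\]
On $[-2,2]$, the function $u\mapsto h_a/(1+h_au)$ has derivative $-h_a^2/(1+h_au)^2\le0$. Its minimum is therefore attained at $u=2$, which corresponds to $k=0$. By \eqref{heights}, this minimum is
\[
\frac{h_a}{1+2h_a}=\frac12-\frac1{4t_a}=\gamma_a .
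\]
Since every $V_a(n)$ is positive, (b) follows.

(c) By (a), a certificate exists if and only if $\bar G\le0$ on $\Z^{\nu+1}$. By (b), this happens if and only if $W\ge0$ on $\Z^\nu$. It remains to apply Lemma~\ref{alt}.
\end{proof}

For a polynomial $p$ in $\nu$ variables, define
\[
N(p)=\inf\big\{\max\{1,\|n\|_\infty\}\;\big|\;n\in\Z^\nu,\ p(n)<0\big\},
\]
where $\inf\emptyset=\infty$. We state the encoding theorem for a polynomial that depends on a parameter.

\begin{Theorem}\label{encode}
Let $\nu\ge1$ and $P\in\Z[s,z_1,\ldots,z_\nu]$, and suppose that $P_s=P(s,\cdot)$ is a nonzero polynomial for every $s\in\N$. Let $D$ be an odd integer larger than the degree of $P$ in each $z_j$, let $0<\eps<1$, and put $d=\nu+1$ and $m=2^\nu(D^\nu+1)$. Then there are labels $y_i$, points $v_i\in\Q^\nu$, and rational functions $\tau_i\in\Q(s)$ such that
\[
S_s=\big\{\big((v_i,\tau_i(s)),y_i\big)\big\}_{i=1}^m
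\]
is a rational training set for every $s\in\N$, and the following hold for every admissible kernel on $\R^d$ and the cone \eqref{cone}:
\begin{enumerate}
\item $S_s$ is separable if and only if $N(P_s)<\infty$.
\item Every $f\in\Theta$ satisfies
\[
\cR_{S_s}(f)\ge(1-\eps)\Big(1-2\|f\|\sqrt{\nu\rho_+/N(P_s)}\Big).
\]
\item If $S_s$ is separable, then every solution of \eqref{dual} satisfies $\sum_i\lambda_i\ge N(P_s)/(4\nu\rho_+)$.
\item The classical SVM on $S_s$ is feasible for every $s$, and its multipliers are bounded uniformly in $s$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Choose an open interval $J\subset(0,1)$ around $1/2$ on which $(\sin\pi t)^d\ge1-\eps$. Let $e$ be the degree of $P$ in $s$, and let $p_\infty\ne0$ be the coefficient of $s^e$. The polynomials $p_s=P_s/(1+s)^e$ converge coefficientwise to $p_\infty$.

We first find one rational grid that is good for all of them. By Lemma~\ref{expand}(b), some closed ball $U\subset\Xi$ of positive radius consists of grids that are good for $p_\infty$. By Lemma~\ref{expand}(a), $c_a(p_s,\cdot)\to c_a(p_\infty,\cdot)$ uniformly on $U$. Hence there is $s_0$ such that all grids in $U$ are good for every $p_s$ with $s\ge s_0$. The finitely many remaining polynomials impose finitely many open dense conditions. So $U$ contains a rational grid $\xi$ that is good for $p_s$ for all $s\in\N\cup\{\infty\}$.

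Put $\gamma_a(s)=\eta\,c_a(p_s,\xi)$. Since the numbers $c_a(p_s,\xi)$ are bounded, we can choose a rational $\eta>0$ so small that $\gamma_a(s)<1/4$ and all heights \eqref{heights} lie in $J$, for all $s\in\N\cup\{\infty\}$. Define $S_s=S(\xi,\gamma(s))$. These sets have the stated form and lie in $J^d$. They converge to the training set $S_\infty$, whose points are also distinct.

(a) In Proposition~\ref{gadget} we have $W=\eta p_s/Q$, which has the same sign as $P_s$ on $\Z^\nu$. So (a) follows from Proposition~\ref{gadget}(c).

(b) Let $q=\bar\lambda/\sum_i\bar\lambda_i$. The choice of $J$ gives $\pi^d\le\bar\lambda_i\le\pi^d/(1-\eps)$, so $1/m\ge(1-\eps)q_i$. For $f=f_w\in\Theta$, it follows that
\begin{equation}\label{risk}
\cR_{S_s}(f)\ge(1-\eps)\sum_iq_i\max\{0,1-y_if(x_i)\}\ge(1-\eps)\Big(1-\sum_iq_iy_if(x_i)\Big).
\end{equation}
Let $E=\{(n,k)\in\Z^\nu\times\Z\mid P_s(n)<0\}$ and $N=N(P_s)$. We claim that
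\[
\sum_{(n,k)\in E}\Phi_{(n,k)}(x)^2\le\frac{4\nu}{N}\quad\text{for all }x\in(0,1)^d .
\]
If $N=\infty$, then $E$ is empty. If $N=1$, the claim holds because the sum over $\Z^d$ equals $1$. Otherwise, every $(n,k)\in E$ has $|n_j|\ge N$ for some $j\le\nu$, and \eqref{tail} applies.

By Proposition~\ref{gadget}(b), the sum $\sum_iq_iy_i\Phi_{(n,k)}(x_i)$ is nonpositive outside $E$. Using $w\ge0$, the Cauchy--Schwarz inequality, and \eqref{equiv}, we obtain
\begin{align*}
\sum_iq_iy_if(x_i)&\le\sum_iq_iy_i\sum_{(n,k)\in E}w_{(n,k)}\Phi_{(n,k)}(x_i)\\
&\le\|w\|_{\ell^2}\sqrt{4\nu/N}\le2\|f\|\sqrt{\nu\rho_+/N}.
\end{align*}
Together with \eqref{risk}, this proves (b).

(c) The solution $f^*$ of \eqref{primal} has zero hinge loss. So (b) gives $\|f^*\|^2\ge N(P_s)/(4\nu\rho_+)$, and \eqref{sum} applies.

(d) For distinct points of $(0,1)^d$, the vectors $K(x_i,\cdot)$ are linearly independent. To see this, pair a vanishing linear combination with each $\Phi_n$ and use Lemma~\ref{lines}(a). Thus the Gram matrices $\Gamma_s$ of $S_s$ are positive definite for $s\in\N\cup\{\infty\}$. Since $K$ is continuous, $\Gamma_s\to\Gamma_\infty$, and so their eigenvalues have a common lower bound $\kappa>0$. The interpolant of the labels in the span of the $K(x_i,\cdot)$ is feasible and has squared norm $y^\top\Gamma_s^{-1}y\le m/\kappa$. By \eqref{sum} for the classical SVM, the multipliers sum to at most $m/\kappa$.
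\end{proof}

\section{The Constrained SVM and the Limits of Computation}\label{svm}

In this section, we apply Theorem~\ref{encode} to the models and the dual method of \cite{NST}. The constraint is always the cone \eqref{cone}.

\subsection{The hard-margin model}

The following theorem is our main result.

\begin{Theorem}\label{main}
Let $A\subset\N$ be recursively enumerable. There is an integer $m$ such that, for every $0<\eps<1/2$, some computable sequence $(S_s)_{s\in\N}$ of rational training sets of $m$ points in $(0,1)^{10}$ has the following properties for every admissible kernel:
\begin{enumerate}
\item If $s\in A$, then $S_s$ is separable. If $s\notin A$, then $\cR_{S_s}(f)\ge1-\eps$ for every $f\in\Theta$.
\item The multipliers of the classical SVM on $S_s$ exist and are bounded uniformly in $s$.
\item Suppose that $A$ is undecidable, and let $\beta\colon\N\to\N$ be computable. Then there are infinitely many $s\in A$ such that
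\begin{equation}\label{flat}
\cR_{S_s}(f)\ge1-2\eps\quad\text{for all }f\in\Theta\text{ with }\|f\|\le\beta(s).
\end{equation}
For these $s$, every solution of \eqref{dual} satisfies $\sum_i\lambda_i>\beta(s)^2$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Take $F$ from Theorem~\ref{sun}, and set
\[
P(s,z)=2(2z_9+1)^2F(s,z)^2-(2z_9+1).
\]
At integer points $P$ takes odd values, so $P_s\ne0$. If $F(s,z)\ne0$, then $P(s,z)>0$, because $2u^2-u>0$ for every odd integer $u$. If $F(s,z)=0$, then $P(s,z)<0$ exactly when $z_9\ge0$. Consequently,
\[
s\in A\iff N(P_s)<\infty .
\]
Apply Theorem~\ref{encode} with $\nu=9$. The number $m$ does not depend on $\eps$. The sequence $(S_s)$ is computable, since it is given by finitely many rational functions over $\Q$. Parts (a), (b), and (d) of that theorem yield (a) and (b).

To prove (c), fix an integer $M\ge36\rho_+/\eps^2$. Suppose that $N(P_s)\le M\beta(s)^2$ for all but finitely many $s\in A$. Then $A$ could be decided by consulting a finite table and evaluating $P_s$ at the integer points with $\|n\|_\infty\le M\beta(s)^2$. This is impossible, so $N(P_s)>M\beta(s)^2$ for infinitely many $s\in A$. For such $s$ and for $f\in\Theta$ with $\|f\|\le\beta(s)$, Theorem~\ref{encode}(b) gives $\cR_{S_s}(f)\ge(1-\eps)^2\ge1-2\eps$. The solution $f^*$ of \eqref{primal} has zero hinge loss, so $\|f^*\|>\beta(s)$. Now use \eqref{sum}.
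\end{proof}

We record what this means for algorithms whose input is a training set.

\begin{Corollary}\label{undec}
There is an integer $m$ such that the following hold for every admissible kernel on $\R^{10}$, when the inputs are the rational training sets $S$ of $m$ points:
\begin{enumerate}
\item The set of inputs that satisfy \eqref{slater} is recursively enumerable, and the halting problem reduces to it. In particular, it is undecidable whether \eqref{slater} holds, whether \eqref{primal} is feasible, and whether \eqref{dual} has a solution.
\item For no $\delta<1/2$ does an algorithm compute $\inf_{f\in\Theta}\cR_S(f)$ with error at most $\delta$ on all inputs. The error $1/2$ is attainable.
\item No computable function of $S$ bounds $\sum_i\lambda_i$ for the dual solutions of all separable inputs.
\end{enumerate}
\end{Corollary}

\begin{proof}
Apply Theorem~\ref{main} to the halting set $A$.

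(a) The three properties are equivalent by Lemma~\ref{alt}, and $s\mapsto S_s$ is the reduction. By continuity, Lemma~\ref{alt}(d) holds if and only if some finitely supported rational $w\ge0$ satisfies $y_i\sum_nw_n\psi_{x_i}(n)>0$ for all $i$. These vectors can be enumerated and tested in rational arithmetic.

(b) Choose $\eps<\min\{1/2,1-2\delta\}$. On input $S_s$, such an algorithm returns at most $\delta$ if $s\in A$, and at least $1-\eps-\delta>\delta$ otherwise. This would decide $A$. On the other hand, the infimum lies in $[0,1]$ because $\cR_S(0)=1$, so the constant output $1/2$ has error at most $1/2$.

(c) Composing such a bound with $s\mapsto S_s$ would contradict Theorem~\ref{main}(c).
\end{proof}

It follows that no decidable condition on the data characterizes the existence of multipliers in Theorem~\ref{source}, already for the nonnegative cone of $\ell^2$.

\subsection{The soft-margin model and the dual gradient method}

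Let $L=\|\cA\|^2$, and let $\mathbf e\in\R^m$ be the vector of ones. As shown in \cite[Section 4.5]{NST}, the convex function $\varphi$ has the $L$-Lipschitz gradient $\nabla\varphi(\lambda)=\cA^*\cP(\cA\lambda;\Theta)-\mathbf e$. The dual projected gradient method, with the primal recovery proposed there, is
\begin{equation}\label{method}
\lambda^0=0,\qquad\lambda^{k+1}=\cP\big(\lambda^k-L^{-1}\nabla\varphi(\lambda^k);\R^m_+\big),\qquad g_k=\cP(\cA\lambda^k;\Theta).
\end{equation}
On separable data, both $f^C$ and $g_k$ can be almost as poor as the zero classifier for all $C$ and $k$ up to any computable bound.

\begin{Corollary}\label{algorithms}
Fix an admissible kernel on $\R^{10}$. Let $(S_s)$ be the sequence of Theorem~\ref{main} for an undecidable set $A$ and $0<\eps<1/2$, and let $T\colon\N\to\N$ be computable. Then for infinitely many $s$, the set $S_s$ is separable and both of the following hold:
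\begin{enumerate}
\item $\cR_{S_s}(f^C)\ge1-2\eps$ for every $0<C\le T(s)$.
\item $\cR_{S_s}(g_k)\ge1-2\eps$ for every $k\le T(s)$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Comparing $f^C$ with $0\in\Theta$ gives $\|f^C\|^2\le2C$. The iteration map in \eqref{method} is nonexpansive (see, e.g., \cite{BC}) and sends $0$ to $\mathbf e/L$. Hence $\|\lambda^k\|\le k\sqrt m/L$. Since $L\ge K(0,0)>0$, we get
\[
\|g_k\|\le\|\cA\lambda^k\|\le k\sqrt{m/K(0,0)} .
\]
Now apply \eqref{flat} with $\beta(s)=M'T(s)$, where $M'$ is any integer that is at least $\max\{2,\sqrt{m/K(0,0)}\}$.
\end{proof}

\subsection{An illustration and further remarks}

The number $m$ in Corollary~\ref{undec} comes from a polynomial for the halting set, and we have not tried to estimate it. Very large multipliers already occur with few points in three dimensions.

\begin{Example}
Take $P(s,z)=2(z_1^2-sz_2^2+1)^2-1$, which is negative on $\Z^2$ exactly at the solutions of $z_1^2-sz_2^2=-1$. With $\nu=2$ and $D=5$, Theorem~\ref{encode} produces training sets of $104$ points in $(0,1)^3$. For $s=5^{2r+1}$ with $r\ge1$, their coordinates are rational numbers with $O(r)$ bits. The equation is then solvable, and its least positive solution is given by $z_1+5^rz_2\sqrt5=(2+\sqrt5)^{5^r}$; see \cite{Lag}. In particular, $N(P_s)\ge\frac12\,4^{5^r}$. Thus $S_s$ is separable, and for every admissible kernel on $\R^3$ its multipliers satisfy
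\[
\sum_{i=1}^{104}\lambda_i\ge\frac{4^{5^r}}{16\rho_+}.
\]
This is doubly exponential in the length of the input, while the multipliers of the classical SVM remain bounded.
\end{Example}

\begin{Remark}
A free bias term does not restore decidability. Given a training set $S$ in $(0,1)^d$, form $S'$ in $(0,1)^{d+1}$ from the points $(x_i,\frac14)$ with labels $y_i$ and the points $(x_i,\frac34)$ with labels $-y_i$. If $f\in\Theta$ separates $S$, then a positive multiple of $f(x)(\phi_0(t)+\phi_1(t))$ separates $S'$ with zero bias. If $\lambda$ is a certificate for $S$, then $(\lambda,\lambda)$ is one for $S'$, because $\phi_k(\frac14)>\phi_k(\frac34)$ for all $k\in\Z$. Its weighted labels sum to zero, so it also rules out separation by $f+b$ with $f\in\Theta$ and $b\in\R$. Hence separability with a bias is undecidable in $\R^{11}$.
\end{Remark}

\begin{Remark}\label{scope}
Our results concern the worst case. By Lemmas~\ref{alt} and~\ref{lines}(b), a training set in dimension $d\ge2$ is separable whenever no two of its points lie on a line parallel to a coordinate axis. Some alignment of the points is therefore unavoidable in Theorem~\ref{main}. The results are also consistent with the convergence estimates of \cite{NST} for the soft-margin model, whose constants depend on $C$. Corollary~\ref{algorithms}(a) shows that the value of $C$ needed to fit separable data cannot be bounded in advance by a computable function of the data.
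\end{Remark}

\end{document}
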